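# Building Generalized Linear Models at the Optimal Signal Strength without Eigenvalue Conditions: A Balanced Sequentially Conditional Approach

Claude

*Autonomous unpublished manuscript*

SUMMARY: Sequential conditioning builds a generalized linear model by recruiting one covariate at a time against an offset. Zheng, Hong and Li proved that it captures all active covariates in $O(n^{2\alpha})$ steps when a conditional covariance signal has size $n^{-\alpha}$, $\alpha<1/6$, and the design satisfies a sparse eigenvalue condition. We remove the eigenvalue condition and find the optimal signal strength. With refits confined to an $l_1$ ball, their procedure needs only $O(n^{\alpha})$ steps and works for $\alpha<1/3$. A balanced version, computable in polynomial time, selects exactly the true model once the signal exceeds a constant multiple of $(\log p/n)^{1/2}$, which covers every $\alpha<1/2$. No method can improve this order. More generally, if the coefficients have $l_1$ norm at most $L$, the method selects no inactive covariate and finds every covariate that competing models of norm $3L$ cannot replace. The constant 3 is sharp.

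Key words: balancing weights; high-dimensional predictors; minimax lower bounds; selection consistency; sequential conditioning; sure screening properties.

## 1. Introduction

When predictors far outnumber observations, many of them may be nearly or exactly collinear. Marginal screening (Fan and Lv, 2008) can then overlook active variables, and conditional screening (Barut et al., 2016) depends on a conditioning set chosen in advance. Zheng, Hong and Li (2020), hereafter ZHL, proposed sequential conditioning (SC), which learns this set from the data in a generalized linear model (GLM). Their signal condition asks that the residual of every small incomplete model have covariance at least $\gamma$ with some omitted active variable. This paper determines how many observations that condition requires.

Several lines of work bear on the question. Wang (2009) and Ing and Lai (2011) studied greedy selection in linear models; Zhang (2011) and Elenberg et al. (2018) treated general convex losses; Pijyan et al. (2020) analyzed stepwise selection in GLMs. Loh and Wainwright (2017) and Li and Lu (2026) recovered coefficients of order $(\log p/n)^{1/2}$ by nonconvex penalization and by Bayesian selection. Grivas et al. (2026) obtained exact selection by boosting with multiple testing. Klivans and Meka (2017) and Wu et al. (2019) analyzed logistic models under an $l_1$ bound in place of sparsity.

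These results leave three gaps. First, most need restricted eigenvalue or curvature bounds, or need active variables to dominate inactive ones at every step. Second, the last two papers need each covariate to remain random given the others, and use order $\epsilon^{-4}\log p$ observations for coefficients of size $\epsilon$. Third, the theory that does cover arbitrary designs (Donoho, 1994; Armstrong et al., 2020) concerns linear models. Hirshberg and Wager (2018) point out that a nonlinear link destroys the convexity on which that theory rests. Their extension assumes an $l_1$-consistent pilot estimator and bounded ideal weights, and debiasing in GLMs likewise relies on a consistent pilot (van de Geer et al., 2014; Guo et al., 2021). Under collinearity such a pilot need not exist.

We sharpen the analysis of SC and propose balanced sequential conditioning (BSC). The table compares the results for $p\geqslant n$, ignoring constants. Here $\rho$ is the model size up to which the signal condition must hold.

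| Result | Eigenvalue condition | $\rho$ | Sample size | Conclusion |
|---|---|---|---|---|
| ZHL, Corollary 3.1 | needed | $\gamma^{-2}$ | $n\gg\gamma^{-6}\log^3p$ | screening in $O(\gamma^{-2})$ steps |
| Corollary 3.1 (SC) | none | $\gamma^{-1}$ | $n\gtrsim\gamma^{-3}\log p$ | screening in $O(\gamma^{-1})$ steps |
| Theorem 3.3 (BSC) | none | $\gamma^{-2}$ | $n\gtrsim\gamma^{-2}\log p$ | exact selection |
| Theorem 3.4 (any method) | orthonormal design | any | $n\ll\gamma^{-2}\log p$ | screening impossible |

BSC borrows several ingredients. Its weights trade worst-case bias against noise, as in Donoho (1994), Javanmard and Montanari (2014), Athey et al. (2018) and Armstrong et al. (2020). In the linear model its statistic is essentially that of the last paper. Dividing residuals by the fitted variance follows Guo et al. (2021).

The additional step is to build a separate offset for each candidate, from a likelihood weighted by the *absolute values* of that candidate's balancing weights. This controls the linearization error even when the weights are large and the coefficient vector is not identifiable. Weighted outcome fits were used by Tan (2020) for a different purpose, robustness to misspecification.

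Section 2 describes the procedures, Section 3 states their properties, and Section 4 discusses limitations. All proofs are in the Supporting Information.

## 2. Balanced Sequentially Conditional Modeling

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,Y)$, where $n\geqslant3$, $\mathbf X=(X_0,\dots,X_p)^{\mathrm T}$ and $X_0=1$. Given $\mathbf X$, the response has density
$$\exp\{y\theta-b(\theta)\},\qquad \theta=\mathbf X^{\mathrm T}\beta^*, \tag{1}$$
with respect to a fixed nondegenerate measure. We take $b$ finite on $\mathbb R$, as in linear, logistic and Poisson regression. Then $b$ is smooth, and we write $\mu=b'$ and $\sigma=b''>0$. The true model is $\mathcal M=\{0\}\cup\{j:\beta_j^*\neq0\}$, and every model $S$ contains $0$.

Write $\mathbb E_n$ for the sample mean, $\|f\|_P=(Ef^2)^{1/2}$, $l(t,y)=yt-b(t)$ and $\ell(\beta)=\mathbb E_n l(\mathbf X^{\mathrm T}\beta,Y)$. Let $e_j$ be the $j$th unit vector and $\mathbb B(R)=\{\beta\in\mathbb R^{p+1}:\|\beta\|_1\leqslant R\}$. Put
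$$q=\max(p+1,n),\qquad \delta=(\log q/n)^{1/2}.$$

Let $K$ and $L$ be known bounds on $\|\mathbf X\|_\infty$ and $\|\beta^*\|_1$. On the interval $|t|\leqslant3KL+1$, let $\sigma_{\min}$ and $\sigma_{\max}$ be the extremes of $\sigma$, and let $H=\max|\sigma'|/\sigma_{\min}^2$. Define
$$c_0=3+\sigma_{\max}/2,\qquad \Lambda=c_0/\sigma_{\min}+H(6KLc_0+1),\qquad C_*=12KL+5\Lambda .$$

We first recall SC. Let $\widehat\beta_S$ be any maximizer of $\ell$ over the vectors in $\mathbb B(2L)$ supported on $S$. ZHL restrict the parameter space to an $l_1$ ball in their analysis. We make this restriction part of the refit, because our designs may be singular. The increment from variable $j$, given the offset $\mathbf X^{\mathrm T}\widehat\beta_S$, is
$$G_j(S)=\sup_{t\in\mathbb R}\ell(\widehat\beta_S+te_j)-\ell(\widehat\beta_S).$$
Let $j(S)$ maximize $G_j(S)$ over $j\notin S$. SC sets $S_0=\{0\}$ and $S_{k+1}=S_k\cup\{j(S_k)\}$. It returns the first $S_k$ with $\mathrm{EBIC}(S_{k+1})>\mathrm{EBIC}(S_k)$, where, for $\eta\geqslant0$,
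$$\mathrm{EBIC}(S)=-2\ell(\widehat\beta_S)+|S|(\log n+2\eta\log p)/n$$
is the extended Bayesian information criterion of Chen and Chen (2008).

BSC gives each candidate its own offset. For $w\in\mathbb R^n$ and $j\geqslant1$, define
$$N(w)=\max\{(\mathbb E_nw^2)^{1/2},\ \delta\|w\|_\infty\},\qquad r_j(w)=L\max_{0\leqslant k\leqslant p,\,k\neq j}|\mathbb E_n(wX_k)|+\Lambda\delta N(w).$$
The first term of $r_j(w)$ bounds confounding by the other covariates. The second will bound the noise and the linearization error together.

**A balanced sequential conditioning algorithm.** For each $j=1,\dots,p$:

1. **(Balance)** Using the covariates only, choose $w$ to minimize $r_j(w)$ subject to $\mathbb E_n(wX_j)=1$. Call the minimum $r_j$.

2. **(Condition)** Start from $O=0$. Repeat $\lceil8\sigma_{\max}K^2L^2/\delta\rceil$ times: replace $O$ by the offset $O'=(1-t)O\pm tLX_k$ that maximizes $\mathbb E_n\{|w|\,l(O',Y)\}$ over $0\leqslant k\leqslant p$, the sign, and $t\in[0,1]$.

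3. **(Select)** Compute
$$T_j=\mathbb E_n\Big[w\Big\{O+\frac{Y-\mu(O)}{\sigma(O)}\Big\}\Big],\qquad \widetilde\beta_j=\operatorname{sign}(T_j)(|T_j|-r_j)_+ .$$

The final model is $\widetilde{\mathcal M}=\{0\}\cup\{j:\widetilde\beta_j\neq0\}$. If column $j$ vanishes in the sample, set $T_j=0$ and $r_j=\infty$.

Step 1 is a second-order cone program. Step 2 is SC with a shrunken offset, in the manner of Frank and Wolfe (1956), and involves only one-dimensional concave problems. BSC therefore runs in polynomial time. It needs no sample splitting and no knowledge of $\gamma$, $\rho$ or $|\mathcal M|$.

## 3. Theoretical Properties

Throughout, $c$ and $C$ denote positive constants that depend only on $(b,K,L)$ and may change between occurrences. We keep the labels of ZHL for the conditions that we retain.

(A) (A1) $\|\beta^*\|_1\leqslant L$. (A2) For every $S$ with $|S|\leqslant\rho$, the function $E\ell$ has a maximizer $\beta_S^*$ over all vectors supported on $S$, with $\|\beta_S^*\|_1\leqslant L$.

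(B) $\|\mathbf X\|_\infty\leqslant K$ and $EX_j^2=1$ for all $j$.

(E) For some $\gamma\in(0,1]$ and every $S$ with $|S|\leqslant\rho$ and $\mathcal M\not\subseteq S$,
$$\max_{j\in\mathcal M\setminus S}\big|E[\{Y-\mu(\mathbf X^{\mathrm T}\beta_S^*)\}X_j]\big|\geqslant\gamma .$$

ZHL take $\gamma\asymp n^{-\alpha}$. We drop their growth restrictions $\rho\log p=o(n^{1/3})$ and $\rho n^{-1+4\alpha}\log p\to0$. Their tail Condition (C) follows from (1), (A1) and (B). We also drop their sparse eigenvalue Condition (D).

The remaining conditions allow severe collinearity. Appending copies of inactive covariates preserves them, although it makes the smallest sparse eigenvalue zero. They also hold with $L=2$ in a linear model with two symmetric sign covariates of correlation $1-\gamma$ and coefficients $1$ and $-1$.

Our first result strengthens Theorem 3.1 of ZHL, which requires $n\gg\rho\gamma^{-4}\log p$.

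**THEOREM 3.1:** *Under* (A), (B) *and* (E), *suppose that $n\gamma^2\geqslant C\min(\rho,\gamma^{-2})\log q$. With probability at least $1-C/q$, for all $S$ with $|S|\leqslant\rho$ and $\mathcal M\not\subseteq S$,*
$$\max_{j\notin S}G_j(S)\geqslant c\gamma^2,\qquad \ell(\widehat\beta_{S\cup\{j(S)\}})-\ell(\widehat\beta_S)\geqslant c\big[\max\{\gamma,\ \ell(\beta^*)-\ell(\widehat\beta_S)\}\big]^2 .$$

The second bound gives larger gains while the fit is poor, as in the theory of greedy approximation (Barron et al., 2008). This shortens the path.

**COROLLARY 3.1:** *Assume* (A), (B) *and* (E). *Each of the following holds with probability at least $1-C/q$.*

(i) *Let $k_*=\lceil C/\gamma\rceil$. If $\rho>k_*$ and $n\gamma^3\geqslant C(1+\eta)\log q$, then $\mathcal M\subseteq S_k$ for some $k\leqslant k_*$, and SC does not stop before that step.*

(ii) *Suppose that $\rho\geqslant|\mathcal M|$, that $n\gamma^2\geqslant C(1+\eta)|\mathcal M|\log q$, and that $|E[\{Y-\mu(\mathbf X^{\mathrm T}\beta_S^*)\}X_j]|\leqslant c\gamma$ for all $S\subseteq\mathcal M$ and $j\notin\mathcal M$. Then SC reaches $S_{|\mathcal M|-1}=\mathcal M$.*

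The two parts improve Corollary 3.1 and Theorem 3.2 of ZHL. The order $1/\gamma$ cannot be reduced, since a linear model with independent signs and $\lfloor L/\gamma\rfloor$ coefficients equal to $\gamma$ satisfies the conditions.

We turn to BSC. The cost of replacing variable $j\geqslant1$ within an $l_1$ budget $R$ is
$$\Delta_j(R)=\min\{\|\mathbf X^{\mathrm T}(\beta^*-\beta)\|_P^2:\ \beta\in\mathbb B(R),\ \beta_j=0\}.$$
We also use a modulus of continuity in the sense of Donoho (1994):
$$d_j(t)=\min\{\|tX_j-\mathbf X^{\mathrm T}u\|_P:\ u\in\mathbb B(2L),\ u_j=0\},\qquad \omega_j(x)=\max\{t\in[0,L]:d_j(t)\leqslant x\}.$$
The next theorem assumes nothing about sparsity, signal strength or the dependence among the covariates.

**THEOREM 3.2:** *Under* (A1) *and* (B), *with probability at least $1-8/q$ the following hold for all $j=1,\dots,p$:*

(i) *$|T_j-\beta_j^*|\leqslant r_j$, so that $\widetilde{\mathcal M}\subseteq\mathcal M$;*

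(ii) *$|\widetilde\beta_j-\beta_j^*|\leqslant\omega_j(C_*\delta)$;*

(iii) *$j\in\widetilde{\mathcal M}$ whenever $\Delta_j(3L)>C_*^2\log q/n$.*

Condition (E) concerns sparse models and promises only one detectable variable for each. Nevertheless, it forces $\Delta_j(3L)\gtrsim\gamma^2$ for every active $j$ when $\rho\gtrsim\gamma^{-2}$. This yields our main result.

**THEOREM 3.3:** *Under* (A), (B) *and* (E), *suppose that*
$$\rho\geqslant1+\frac{18L^2\sigma_{\max}^3}{\sigma_{\min}\gamma^2}\qquad\text{and}\qquad n>\frac{2C_*^2\sigma_{\max}^3}{\sigma_{\min}}\cdot\frac{\log q}{\gamma^2}.$$
*Then $P(\widetilde{\mathcal M}=\mathcal M)\geqslant1-8/q$.*

The requirement on $\rho$ has the same order as in Corollary 3.1 of ZHL. For $\gamma\asymp n^{-\alpha}$, selection is exact with probability tending to one whenever $\alpha<1/2$ and $\log p=o(n^{1-2\alpha})$. No partial orthogonality is needed. The following lower bounds show that the sample size has the optimal order and that Theorem 3.2(ii) is nearly optimal for every design.

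**THEOREM 3.4:** (i) *Let $X_1,\dots,X_p$ be independent symmetric signs, $p\geqslant2$ and $\gamma\leqslant\min(1,L\sigma_{\min})$. Let $P_j$ be the law of the data when $\beta^*=(\gamma/\sigma_{\min})e_j$. Then* (A), (B) *and* (E) *hold for every $\rho$, and every selector $\widehat{\mathcal M}$ satisfies*
$$\min_{1\leqslant j\leqslant p}P_j\big(j\in\widehat{\mathcal M},\ |\widehat{\mathcal M}|\leqslant\sqrt p\big)\leqslant\frac{\sigma_{\max}\sigma_{\min}^{-2}\,n\gamma^2+2\log2}{\log p}.$$

(ii) *For every design satisfying* (B), *every $j\geqslant1$ and every estimator of $\beta_j^*$, there is a $\beta^*\in\mathbb B(L)$ under which the error is at least $\omega_j\{(n\sigma_{\max})^{-1/2}\}/3$ with probability at least $1/3$.*

Since $\omega_j$ is concave and nonnegative, part (ii) matches Theorem 3.2(ii) within a factor $C(\log q)^{1/2}$.

It remains to explain the budget $3L$, which is larger than the parameter space. Let $\Delta_n^*(R)$ be the infimum of the $x>0$ with the following property: for every design satisfying (B), some selector, which may depend on the design, achieves
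$$P\big[\{j\geqslant1:\Delta_j(R)\geqslant x\}\subseteq\widehat{\mathcal M}\subseteq\mathcal M\big]\geqslant2/3\quad\text{for all }\beta^*\in\mathbb B(L). \tag{2}$$

**THEOREM 3.5:** *In the Gaussian linear model with $p=n$ and fixed $K\geqslant1$, $L$ and $R$, as $n\to\infty$,*
$$\Delta_n^*(R)=n^{-1/2+o(1)}\quad\text{if }L\leqslant R<3L,\qquad\qquad \Delta_n^*(R)\asymp\frac{\log n}{n}\quad\text{if }R\geqslant3L .$$

Thus no method satisfies Theorem 3.2(i) and (iii) with a constant below 3. The statement concerns guarantee (2), in which the other active coefficients may be arbitrarily weak.

## 4. Concluding Remarks

Under the boundedness and signal conditions of ZHL, with $\rho\gtrsim\gamma^{-2}$ and $p\geqslant n$, exact selection requires order $\gamma^{-2}\log p$ observations. This order is attained in polynomial time, and assuming a well-conditioned design would not reduce it.

Some limitations remain. BSC needs the bound $L$ and solves $p$ convex programs, so it costs more than SC. Its constants are conservative, and we have not studied it numerically. For SC itself, we do not claim that $\alpha<1/3$ is the largest possible range, nor that EBIC stops as soon as $\mathcal M$ is covered. It would be useful to know whether the optimal sample size can be attained in time linear in $p$, or with $\rho$ of order $\gamma^{-1}$.

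## Supporting Information

Write $\varepsilon=Y-\mu(\theta)$, $g=\nabla\ell$, $\bar g=\nabla E\ell$ and $\nu=\ell-E\ell$. Population quantities evaluated at an estimator treat that estimator as fixed. The three lemmas used in Part A are proved in Part B.

### A: Proofs of the theorems

**Proof of Theorem 3.1.** Work on the event of Lemma 3, and fix a small $\kappa\in(0,1/2]$. By enlarging the constant in the sample size condition, we can make both $\delta/\gamma$ and $\min(\delta,\rho\delta^2)/\gamma^2$ as small as we wish. Hence $\delta\leqslant\kappa\gamma$ and, by Lemma 3 and the Cauchy–Schwarz inequality, for all $|S|\leqslant\rho$,
$$\|g(\widehat\beta_S)-\bar g(\beta_S^*)\|_\infty\leqslant C\delta+\sigma_{\max}\|\mathbf X^{\mathrm T}(\widehat\beta_S-\beta_S^*)\|_P\leqslant\kappa\gamma. \tag{A.1}$$
The constants below do not depend on $\kappa$. Fix $S$ with $\mathcal M\not\subseteq S$, and write $g=g(\widehat\beta_S)$, $h=\max_{j\notin S}|g_j|$ and $j'=j(S)$. By (E), (A.1) and boundedness, $\gamma/2\leqslant h\leqslant C$.

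*The offset increment.* On $[-L,L]$, the concave function $t\mapsto\ell(\widehat\beta_S+te_j)$ has second derivative between $-\sigma_{\max}K^2$ and $-\sigma_{\min}/2$. Taking $t=cg_j$ with $c$ small gives $G_j(S)\geqslant cg_j^2/2$. Thus $G_{j'}(S)\geqslant ch^2$, which proves the first claim.

*The score of the selected variable.* If $|g_{j'}|<\sigma_{\min}L/2$, the maximizing $t$ lies in $(-L,L)$, and so $G_{j'}(S)\leqslant g_{j'}^2/\sigma_{\min}$. Otherwise $|g_{j'}|\geqslant\sigma_{\min}L/2\geqslant ch$. In both cases, for a constant $c_1>0$,
$$|g_{j'}|\geqslant c_1h. \tag{A.2}$$

*The refit.* The vector $v=\beta_S^*+L\operatorname{sign}(g_{j'})e_{j'}$ is feasible for the refit on $S\cup\{j'\}$. Concavity, the population optimality of $\beta_S^*$ and Lemma 3 give
$$g^{\mathrm T}(\beta_S^*-\widehat\beta_S)\geqslant\ell(\beta_S^*)-\ell(\widehat\beta_S)\geqslant\nu(\beta_S^*)-\nu(\widehat\beta_S)\geqslant-C\delta .$$
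For small $\kappa$ it follows that $g^{\mathrm T}(v-\widehat\beta_S)\geqslant Lc_1h/2$. Along the segment from $\widehat\beta_S$ to $v$, the second derivative of $\ell$ is at least $-16\sigma_{\max}K^2L^2$. Moving a fraction $ch$ of the way therefore gains at least a constant multiple of $h^2$.

Finally, let $\beta'$ agree with $\beta^*$ on $S$ and vanish elsewhere. It is feasible for the fit on $S$, so $g^{\mathrm T}(\beta'-\widehat\beta_S)\leqslant0$. Hence
$$\ell(\beta^*)-\ell(\widehat\beta_S)\leqslant g^{\mathrm T}(\beta^*-\widehat\beta_S)\leqslant g^{\mathrm T}(\beta^*-\beta')\leqslant Lh .$$
Together with $h\geqslant\gamma/2$, this proves the second claim. ∎

**Proof of Corollary 3.1.** (i) Conditions (A) and (E) persist when $\rho$ is decreased, so Theorem 3.1 applies with $k_*+1$ in place of $\rho$. Put $a_k=\ell(\beta^*)-\ell(\widehat\beta_{S_k})$. Since $\beta^*$ maximizes $E\ell$, Lemma 3 gives $a_k\geqslant-C\delta\geqslant-\gamma$. As long as $k\leqslant k_*$ and $\mathcal M\not\subseteq S_k$,
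$$a_{k+1}\leqslant a_k-c\{\max(\gamma,a_k)\}^2 .$$
If $a_{k+1}>0$, this implies $1/a_{k+1}\geqslant1/a_k+c$. Thus $a_k\leqslant\gamma$ after $\lceil1/(c\gamma)\rceil$ steps. Another $\lfloor2/(c\gamma)\rfloor+1$ steps would force $a_k<-\gamma$, so $\mathcal M$ is covered within $k_*$ steps.

Until then, each step lowers $-2\ell$ by at least $2c\gamma^2$ and raises the penalty by at most $(1+2\eta)\delta^2<2c\gamma^2$. Hence EBIC decreases.

(ii) Apply Theorem 3.1 with $|\mathcal M|$ in place of $\rho$, and let $S\subsetneq\mathcal M$. By (A.1), each inactive $j$ has $|g_j|\leqslant(c+\kappa)\gamma$. By (A.2), the selected variable has $|g_{j'}|\geqslant c_1\gamma/2$. It is therefore active once $c+\kappa<c_1/2$. Induction and the EBIC comparison in (i) finish the proof. ∎

**Proof of Theorem 3.2.** Fix $j$. We show that its three statements fail with probability at most $8q^{-2}$. A union bound then gives the theorem.

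(i) The case of a vanishing column is trivial. Otherwise, condition on the covariates and put $\bar w=w/N(w)$. Rescaling $w$ does not change Step 2. Work on the event of Lemma 1 for $\bar w$, which fails with probability at most $5q^{-2}$.

By Lemma 2, $O=\mathbf X^{\mathrm T}\beta$ for some $\beta\in\mathbb B(L)$, and
$$-\delta\leqslant\mathbb E_n\big[|\bar w|\{l(O,Y)-l(\theta,Y)\}\big]\leqslant\mathbb E_n\{|\bar w|\varepsilon(O-\theta)\}-\frac{\sigma_{\min}}2\mathbb E_n\{|\bar w|(O-\theta)^2\}.$$
Since $\|\beta-\beta^*\|_1\leqslant2L$, Lemma 1(a) yields
$$\frac{\sigma_{\min}}2\mathbb E_n\{|\bar w|(O-\theta)^2\}\leqslant(2KLc_0+1)\delta. \tag{A.3}$$

Let $Z=O+\{Y-\mu(O)\}/\sigma(O)$. Then
$$Z-\theta=\frac{\varepsilon}{\sigma(O)}+\frac{\mu(\theta)-\mu(O)-\sigma(O)(\theta-O)}{\sigma(O)} .$$
The last term is at most $H\sigma_{\min}(O-\theta)^2/2$ in absolute value, so (A.3) controls its $\bar w$-weighted mean. Lemma 1(b) controls that of the first term. Adding the two bounds and rescaling gives $|\mathbb E_n\{w(Z-\theta)\}|\leqslant\Lambda\delta N(w)$. Moreover,
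$$\mathbb E_n(w\theta)=\beta_j^*+\sum_{k\neq j}\beta_k^*\,\mathbb E_n(wX_k).$$
Hence $|T_j-\beta_j^*|\leqslant r_j$. As $\widetilde\beta_j$ is the point of $[T_j-r_j,T_j+r_j]$ nearest to zero,
$$|\widetilde\beta_j-\beta_j^*|\leqslant\min(2r_j,|\beta_j^*|). \tag{A.4}$$
In particular, $\beta_j^*=0$ implies $\widetilde\beta_j=0$.

(ii) The function $d_j$ is continuous, convex and even, with $d_j(0)=0$. It is therefore nondecreasing on $[0,\infty)$. Let $t=\omega_j(C_*\delta)$. If $t=L$, the claim follows from (A.4). Otherwise $t>0$ and $d_j(t)=C_*\delta$, and it suffices to exhibit feasible weights with $r_j(w)<t/2$.

Let $u$ attain $d_j(t)$, and set $W=(tX_j-\mathbf X^{\mathrm T}u)/(C_*\delta)$. Then $EW^2=1$ and $|W|\leqslant3KL/(C_*\delta)\leqslant1/\delta$. By first-order optimality, $u$ maximizes $E(W\mathbf X^{\mathrm T}u')$ over $u'\in\mathbb B(2L)$ with $u_j'=0$. Therefore
$$tE(WX_j)-2L\max_{k\neq j}|E(WX_k)|=E\{W(tX_j-\mathbf X^{\mathrm T}u)\}=C_*\delta. \tag{A.5}$$

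For a random variable $|U|\leqslant1$, the inequality $e^U\leqslant1+U+U^2$ gives $Ee^{U-EU}\leqslant\exp(EU^2)$. Take $U=\pm\delta WX_k/K$, for which $EU^2\leqslant\delta^2$. Since $n\delta^2=\log q$, Markov's inequality gives
$$P\{|(\mathbb E_n-E)(WX_k)|>4K\delta\}\leqslant2q^{-3}.$$
Also $E\exp(\delta^2W^2)\leqslant\exp(2\delta^2)$, so $P(\mathbb E_nW^2>4)\leqslant q^{-2}$. Outside an event of probability $3q^{-2}$, we thus have $N(W)\leqslant2$ and, by (A.5),
$$t\,\mathbb E_n(WX_j)-2L\max_{k\neq j}|\mathbb E_n(WX_k)|\geqslant(C_*-12KL)\delta=5\Lambda\delta>2\Lambda\delta N(W).$$
This says that $t\,\mathbb E_n(WX_j)>2r_j(W)$. By homogeneity, the feasible weights $W/\mathbb E_n(WX_j)$ have objective value below $t/2$. Hence $2r_j<t$, and (A.4) proves (ii).

(iii) If $u\in\mathbb B(2L)$ and $u_j=0$, then $\beta^*-\beta_j^*e_j+u$ lies in $\mathbb B(3L)$ and has $j$th entry zero. Hence $d_j(|\beta_j^*|)^2\geqslant\Delta_j(3L)>C_*^2\delta^2$. By monotonicity, $|\beta_j^*|>\omega_j(C_*\delta)$, and (ii) gives $\widetilde\beta_j\neq0$. ∎

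**Proof of Theorem 3.3.** Fix $j\in\mathcal M\setminus\{0\}$ and let $\beta$ attain $\Delta_j(3L)$. We sparsify $\beta$ by Maurey's argument (Pisier, 1981). Let a random vector equal $3L\operatorname{sign}(\beta_k)e_k$ with probability $|\beta_k|/(3L)$ for each $k$, and zero otherwise. Its mean is $\beta$. Average $\rho-1$ independent copies. Since $EX_k^2=1$, some realization $\beta'\in\mathbb B(3L)$ of the average satisfies
$$\|\mathbf X^{\mathrm T}(\beta'-\beta^*)\|_P^2\leqslant\Delta_j(3L)+9L^2/(\rho-1).$$

The model $S=\{0\}\cup\operatorname{supp}\beta'$ has $|S|\leqslant\rho$ and omits $j$. By (E) and the Cauchy–Schwarz inequality,
$$\gamma\leqslant\sigma_{\max}\|\mathbf X^{\mathrm T}(\beta_S^*-\beta^*)\|_P .$$
For $v\in\mathbb B(3L)$, the difference $E\ell(\beta^*)-E\ell(v)$ lies between $\sigma_{\min}/2$ and $\sigma_{\max}/2$ times $\|\mathbf X^{\mathrm T}(v-\beta^*)\|_P^2$. Since $E\ell(\beta_S^*)\geqslant E\ell(\beta')$, we obtain
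$$\gamma^2\leqslant\frac{\sigma_{\max}^3}{\sigma_{\min}}\Big\{\Delta_j(3L)+\frac{9L^2}{\rho-1}\Big\}.$$
The two hypotheses now give $\Delta_j(3L)\geqslant\sigma_{\min}\gamma^2/(2\sigma_{\max}^3)>C_*^2\delta^2$. Parts (i) and (iii) of Theorem 3.2 complete the proof. ∎

**Proof of Theorem 3.4.** (i) Put $t=\gamma/\sigma_{\min}$. If $j\in S$, then $\beta_S^*=te_j$. If $j\notin S$, independence shows that $\beta_S^*$ has only an intercept, equal to $\mu^{-1}[\{\mu(t)+\mu(-t)\}/2]\in[-t,t]$. The covariance in (E) is then $\{\mu(t)-\mu(-t)\}/2\geqslant\gamma$. So the conditions hold.

Let $P_0$ correspond to $\beta^*=0$, and let $A_j=\{j\in\widehat{\mathcal M},|\widehat{\mathcal M}|\leqslant\sqrt p\}$. Since $\sum_jP_0(A_j)\leqslant\sqrt p$, some $j$ has $P_0(A_j)\leqslant p^{-1/2}$. The data processing inequality for the Kullback–Leibler divergence gives
$$\tfrac12P_j(A_j)\log p-\log2\leqslant\mathrm{KL}(P_j,P_0)\leqslant n\sigma_{\max}t^2/2 .$$

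(ii) Let $t=\omega_j\{(n\sigma_{\max})^{-1/2}\}$ and let $u$ attain $d_j(t)$. The vectors $\pm(te_j-u)/3$ lie in $\mathbb B(L)$, and their $j$th entries differ by $2t/3$. The divergence between the two laws of the data is at most $(n\sigma_{\max}/2)(4/9)d_j(t)^2\leqslant2/9$. By Pinsker's inequality, their total variation distance is at most $1/3$. The events that the estimator is closer than $t/3$ to each of the two values are disjoint. One of them therefore has probability at most $2/3$ under its own law. ∎

**Proof of Theorem 3.5.** Let $R\geqslant3L$. The upper bound follows from Theorem 3.2, because $\Delta_j(R)\leqslant\Delta_j(3L)$. The lower bound follows from Theorem 3.4(i), in whose models $\Delta_j(R)=\gamma^2$.

Now let $L\leqslant R<3L$. On the event of Lemma 3(a), the oscillation of $\nu$ on $\mathbb B(L)$ is at most $C'\delta$ for a constant $C'$. Select $j$ when imposing $\beta_j=0$ lowers the maximum of $\ell$ over $\mathbb B(L)$ by more than $C'\delta$. No inactive variable is selected. For an active one, the decrease is at least $\Delta_j(L)/2-C'\delta\geqslant\Delta_j(R)/2-C'\delta$. Hence $\Delta_n^*(R)\leqslant4C'\delta$.

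For the lower bound, fix $a\in(1/2,1)$ and an integer $k\geqslant2$ with $(k+1)(a-1/2)>a$. Choose $L'>0$ and $\zeta\in(0,1)$ with $L'(1+\zeta)<L$ and $L'(3-\zeta)>R$. We use moment matching, as in Lepski et al. (1999) and Cai and Low (2011).

*Two distributions.* There are finitely supported variables $U$ and $V$ whose first $k$ moments agree and which satisfy
$$E|U|\leqslant1+\zeta,\qquad E|V-2|\leqslant1+\zeta,\qquad E|V|\geqslant3-\zeta. \tag{A.6}$$
To construct them, let $\pi=\zeta/8$ and $U_0=1$. Let $V_0$ equal $2-1/\pi$ with probability $\pi$, and $2$ otherwise. Then $EV_0=E|V_0-2|=1$ and $E|V_0|=3-\zeta/2$.

For large $J$, let $\lambda$ be the signed measure on $\{0,J,\dots,kJ\}$ with $\int x^s\,d\lambda=EU_0^s-EV_0^s$ for $s=0,\dots,k$. This is a Vandermonde system whose right side vanishes for $s=0,1$, so the masses of $\lambda$ are $O(J^{-2})$. Its positive and negative parts have equal mass. Add the negative part to the law of $U_0$ and the positive part to the law of $V_0$, and renormalize. The moments now agree, while the three expectations in (A.6) change by $O(1/J)$.

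*The design.* Let $m\sim n^a$ be the square of an even integer. Draw a uniform vector from $\{z\in\{-1,1\}^m:\sum_iz_i=\sqrt m\}$, and multiply it by an independent symmetric sign $X_{m+1}$ to obtain $(X_1,\dots,X_m)$. Let the remaining covariates be independent symmetric signs. Then (B) holds and
$$X_{m+1}=m^{-1/2}\sum_{i=1}^mX_i .$$
Exchangeability and $(\sum_{i=1}^mX_i)^2=m$ show that $X_1,\dots,X_m$ are orthonormal. Hence all covariates other than $X_{m+1}$, including the intercept, are orthonormal.

*Two priors.* Put $h=L'/m$, and take independent copies $U_i$ and $V_i$ for $1\leqslant i\leqslant m$. Under the first prior, $\beta_i^*=hU_i$. Under the second, $\beta_i^*=h(V_i-2)$ and $\beta_{m+1}^*=2h\sqrt m$. All other entries vanish. The linear predictors are $\sum_ihU_iX_i$ and $\sum_ihV_iX_i$, respectively.

By (A.6) and the law of large numbers, both priors give $\mathbb B(L)$ probability tending to one. Likewise $h\sum_i|V_i|\geqslant R+c'$ with probability tending to one, for some fixed $c'>0$. On that event, orthonormality and the Cauchy–Schwarz inequality give $\Delta_{m+1}(R)\geqslant c'^2/m$ under the second prior.

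*The mixtures are indistinguishable.* Let $D$ be the $n\times m$ matrix of observations on $X_1,\dots,X_m$. Its rows are independent and isotropic, with squared norm $m$. The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives
$$P\{\lambda_{\max}(D^{\mathrm T}D)\geqslant2n\}\leqslant m(e/4)^{n/m}\to0 .$$
Outside this event, a response vector with law $\mathcal N(D\vartheta,I)$ can be generated from $z\sim\mathcal N\{\vartheta,I/(2n)\}$ by adding independent $\mathcal N\{0,I-DD^{\mathrm T}/(2n)\}$ noise to $Dz$.

Put $\tau=h\sqrt{2n}$, and let $\phi$ be the standard normal density. The total variation distance between the two mixtures is therefore at most
$$o(1)+m\int|E\phi(x-\tau U)-E\phi(x-\tau V)|\,dx .$$
The Taylor expansion of $\phi(\cdot-s)$ in $s$ to order $k$ has remainder of $L_1$ norm at most $|s|^{k+1}\|\phi^{(k+1)}\|_{L_1}/(k+1)!$. The polynomial terms cancel because the moments agree. The distance is thus $o(1)+O(m\tau^{k+1})$, which tends to zero by the choice of $k$.

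A selector satisfying (2) with $x\leqslant c'^2/m$ would include $m+1$ with probability at most $1/3+o(1)$ under the first mixture and at least $2/3-o(1)$ under the second. This is impossible. Hence $\Delta_n^*(R)\geqslant c'^2/m$ for large $n$, and $a>1/2$ was arbitrary. ∎

### B: Lemmas and their proofs

Let $\xi_i$ be independent symmetric signs, and let $F$ be nonnegative, convex and increasing. We use two standard inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent $Z_i$, symmetrization states that
$$EF\Big(\sup_f\Big|\sum_i\{f(Z_i)-Ef(Z_i)\}\Big|\Big)\leqslant EF\Big(2\sup_f\Big|\sum_i\xi_if(Z_i)\Big|\Big).$$
For bounded $\mathcal T\subset\mathbb R^n$ and 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$, contraction states that
$$EF\Big(\tfrac12\sup_{t\in\mathcal T}\Big|\sum_i\xi_i\varphi_i(t_i)\Big|\Big)\leqslant EF\Big(\sup_{t\in\mathcal T}\Big|\sum_i\xi_it_i\Big|\Big).$$

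**LEMMA 1:** *Assume* (A1) *and* (B). *Let $w$ depend only on the covariates, with $N(w)\leqslant1$. Given the covariates, with probability at least $1-5q^{-2}$,*

(a) $\|\mathbb E_n(|w|\varepsilon\mathbf X)\|_\infty\leqslant Kc_0\delta$;

(b) $\sup_{\beta\in\mathbb B(L)}|\mathbb E_n\{w\varepsilon/\sigma(\mathbf X^{\mathrm T}\beta)\}|\leqslant(\sigma_{\min}^{-1}+4HKL)c_0\delta$.

*Proof.* All expectations are conditional on the covariates. For $|t|\leqslant1$,
$$Ee^{t\varepsilon_i}=\exp\{b(\theta_i+t)-b(\theta_i)-t\mu(\theta_i)\}\leqslant\exp(\sigma_{\max}t^2/2). \tag{B.1}$$
Since $\delta|w_i|\leqslant1$ and $\sum_iw_i^2\leqslant n$, any fixed numbers $|a_i|\leqslant1$ satisfy
$$E\exp\Big(\delta\sum_ia_iw_i\varepsilon_i\Big)\leqslant q^{\sigma_{\max}/2}=q^{c_0-3}. \tag{B.2}$$
Thus $P\{|\mathbb E_n(aw\varepsilon)|>c_0\delta\}\leqslant2q^{-3}$. Taking $a_i=\operatorname{sign}(w_i)X_{ik}/K$ for each $k$ proves (a) outside probability $2q^{-2}$. Taking $a_i=1$ gives $|\mathbb E_n(w\varepsilon)|\leqslant c_0\delta$ outside probability $q^{-2}$.

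The function $\psi=1/\sigma-1/\sigma(0)$ vanishes at zero and is $H$-Lipschitz on $[-KL,KL]$. Extend it by constants outside this interval. If $H=0$, we are done. Otherwise let
$$Q=\sup_{\beta\in\mathbb B(L)}\Big|\sum_iw_i\varepsilon_i\psi(\mathbf X_i^{\mathrm T}\beta)\Big|,\qquad F(x)=\exp\{\delta x/(KL)\}.$$
Symmetrize, and then condition on $z_i=w_i\varepsilon_i$. Apply contraction with $t_i=z_i\mathbf X_i^{\mathrm T}\beta$ and $\varphi_i(t)=z_i\psi(t/z_i)/H$, taking $\varphi_i=0$ if $z_i=0$. With (B.2), this gives
$$EF\Big(\frac Q{4H}\Big)\leqslant E\max_k\exp\Big(\frac\delta K\Big|\sum_i\xi_iw_i\varepsilon_iX_{ik}\Big|\Big)\leqslant2q^{c_0-2}.$$
Hence $Q/n\leqslant4HKLc_0\delta$ outside probability $2q^{-2}$, and (b) follows. ∎

**LEMMA 2:** *Let $\ell_w(\beta)=\mathbb E_n\{|w|\,l(\mathbf X^{\mathrm T}\beta,Y)\}$ with $N(w)\leqslant1$. Under* (B), *Step 2 returns $O=\mathbf X^{\mathrm T}\beta$ with $\beta\in\mathbb B(L)$ and $\ell_w(\beta)\geqslant\max_{\mathbb B(L)}\ell_w-\delta$.*

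*Proof.* This is the usual Frank–Wolfe argument. Each iterate is a convex combination of points of $\mathbb B(L)$. Let $a_k$ be the optimality gap at the $k$th iterate $\beta$. By concavity, some vertex $v$ of $\mathbb B(L)$ has $\nabla\ell_w(\beta)^{\mathrm T}(v-\beta)\geqslant a_k$. Since $\mathbb E_n|w|\leqslant1$, Taylor's theorem gives
$$a_{k+1}\leqslant(1-t)a_k+2\sigma_{\max}K^2L^2t^2\qquad(0\leqslant t\leqslant1).$$
Taking $t=2/(k+2)$, induction yields $a_k\leqslant8\sigma_{\max}K^2L^2/(k+2)$ for $k\geqslant1$. ∎

**LEMMA 3:** *Assume* (A1), (B) *and $\delta\leqslant c$. With probability at least $1-C/q$, the following hold.*

(a) *We have $\min_j\mathbb E_nX_j^2\geqslant1/2$ and $\sup_{\mathbb B(2L)}\|g-\bar g\|_\infty\leqslant C\delta$. Consequently $|\nu(\beta)-\nu(\beta')|\leqslant C\delta\|\beta-\beta'\|_1$ on $\mathbb B(2L)$.*

(b) *If* (A2) *also holds, then $\|\mathbf X^{\mathrm T}(\widehat\beta_S-\beta_S^*)\|_P^2\leqslant C\min(\delta,|S|\delta^2)$ for all $|S|\leqslant\rho$.*

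*Proof.* (a) The first bound follows from Hoeffding's inequality and a union bound. Next,
$$g(\beta)-\bar g(\beta)=\mathbb E_n(\varepsilon\mathbf X)+(\mathbb E_n-E)[\{\mu(\theta)-\mu(\mathbf X^{\mathrm T}\beta)\}\mathbf X].$$
Lemma 1(a) with $w\equiv1$ bounds the first term. The $k$th entry of the second is at most $2Q_k$ in absolute value, where
$$Q_k=\sup_{\beta\in\mathbb B(2L)}|(\mathbb E_n-E)\{\mu(\mathbf X^{\mathrm T}\beta)X_k\}| .$$
Symmetrization, and contraction applied to $t\mapsto X_{ik}\{\mu(t)-\mu(0)\}/(K\sigma_{\max})$, give
$$EQ_k\leqslant CE\|\mathbb E_n(\xi\mathbf X)\|_\infty\leqslant C\delta .$$
Changing one observation changes $Q_k$ by at most $C/n$. The bounded differences inequality therefore gives $Q_k\leqslant C\delta$ outside probability $q^{-2}$, and we take a union bound over $k$. The statement about $\nu$ follows by integrating its gradient along segments.

(b) Put $\widehat s=\|\mathbf X^{\mathrm T}(\widehat\beta_S-\beta_S^*)\|_P$. The entries of $\bar g(\beta_S^*)$ indexed by $S$ vanish, and $\ell(\widehat\beta_S)\geqslant\ell(\beta_S^*)$. Hence
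$$\sigma_{\min}\widehat s^{\,2}/2\leqslant\nu(\widehat\beta_S)-\nu(\beta_S^*). \tag{B.3}$$
Part (a) now gives $\widehat s^{\,2}\leqslant C\delta$.

For the other bound, let $|S|=k$. The vectors of $\mathbb B(2L)$ supported on $S$ have an $l_1$ net of mesh $L\delta$ and size at most $(1+4/\delta)^k\leqslant q^{2k}$. For a net point $\beta$, put
$$s=\|\mathbf X^{\mathrm T}(\beta-\beta_S^*)\|_P,\qquad f=l(\mathbf X^{\mathrm T}\beta,Y)-l(\mathbf X^{\mathrm T}\beta_S^*,Y).$$
Then $|f|\leqslant(|\varepsilon|+C)|\mathbf X^{\mathrm T}(\beta-\beta_S^*)|$. By (B.1), $E|f|^m\leqslant m!\,C^ms^2$ for all integers $m\geqslant2$. Bernstein's inequality gives
$$\nu(\beta)-\nu(\beta_S^*)\leqslant C(s\sqrt k\,\delta+k\delta^2)$$
outside probability $q^{-5k}$. There are at most $q^k$ models of size $k$, so the total failure probability is at most $\sum_{k\geqslant1}q^{-2k}\leqslant1/q$.

Apply this bound at the net point nearest to $\widehat\beta_S$. There $s\leqslant\widehat s+KL\delta$, and by part (a) the value of $\nu$ differs from $\nu(\widehat\beta_S)$ by at most $C\delta^2$. Then (B.3) gives $\widehat s^{\,2}\leqslant C(\widehat s\sqrt k\,\delta+k\delta^2)$, and so $\widehat s^{\,2}\leqslant Ck\delta^2$. ∎
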